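# A Short Proof of the Learnability of k-acceptable Languages from Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A *k*-acceptable language is recognized by a deterministic automaton over an ordered alphabet in which each state has at most *k* outgoing edges, labelled by intervals. Jitpattanakul and Surarerks showed that these languages are learnable in the limit from polynomial time and data when positive and negative examples are given. We give a short, self-contained proof that neither merges nor splits states. The learner runs the Myhill–Nerode construction and treats two strings as equivalent unless the sample separates them. A characteristic sample consists of one witness for each separation found when the construction is run on the target language. It has size $O(kn^3)$ for a target with $n$ states, as in the original work, and the running time improves from $O(\|S\|^4)$ to $O(\|S\|^3)$.

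**Keywords:** k-acceptable languages, identification in the limit, characteristic samples, grammatical inference

## 1. INTRODUCTION

Grammatical inference asks how a representation of a language can be recovered from examples. In Gold's model [1], a learner succeeds if its hypotheses eventually settle on a correct one. De la Higuera [2] added two efficiency requirements. A consistent hypothesis must be found in polynomial time, and it must be correct whenever the input contains a certain *characteristic sample* of polynomial size.

Over a large ordered alphabet, these bounds should not depend on the number of letters. The *k*-edge deterministic finite automata (*k*-DFAs) of [3] serve this purpose. Jitpattanakul and Surarerks [4] proved that their languages cannot be learned from positive examples alone. Their main theorem [4, Theorem 4.4] is that the class is learnable from polynomial time and data once negative examples are added. Their algorithm *KACLI* merges states of a prefix tree, and its analysis compares the result with the target through homomorphisms in both directions.

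Closely related theorems have been proved for other automata with interval labels. Verwer, de Weerdt and Witteveen [5] learn real-time automata by merging and splitting. Fisman, Frenkel and Zilles [6] learn symbolic automata over monotonic algebras by cleaning the sample, calling a DFA learner, and generalizing letters to intervals. The closest work is that of Habermehl and Loulergue [7]. Their learner modifies a symbolic prefix tree by splits, recursive merges and colourings, undoing those that fail a consistency test. Their proof follows these operations against a canonical minimal automaton supplied by [6].

In this paper the learner writes each edge once, using a single yes/no test on pairs of strings. Only the answer "yes" needs evidence, and no correct example can overturn either answer. Consequently we need to prove correctness only when the whole language is available, where it is the usual Myhill–Nerode argument. Every sample that contains the evidence produces the same run. No invariant about partly merged automata, canonical form, or DFA learning theorem is needed. Unlike [7], we make no effort to generalize well from insufficient samples, which the theorem does not require.

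The ingredients have precedents. The test goes back to Gold [8], and we take the name *apartness* from [9]. Bohn and Löding [10] grow an automaton by inserting transitions. Reading a characteristic sample off a run of a learner occurs in [5, 10] and in the teaching model of [11]. Locating intervals by their left endpoints occurs in [6, 7, 12], and our characteristic strings have the same form as those of [7]. The fallback to a prefix tree is standard and is used in [6]. Our contribution is to combine these ideas so that the remaining machinery can be dropped.

Section 2 fixes the definitions. Section 3 gives three elementary properties of *k*-acceptable languages. Section 4 proves the learnability results, with the main theorem in Section 4.2, and then determines when intermediate hypotheses can also be limited to *k* edges per state. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Languages and Automata

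The ordered alphabet is $\Sigma=\{1,\dots,s\}$, and operations on letters have unit cost. The constants in our $O$-bounds depend on neither $s$ nor $k$. The null string is $\lambda$, and $\Sigma^{\le m}$ is the set of strings of length at most $m$. The language of an automaton $M$ is $\mathbb L(M)$.

The *residual* of a language $L$ by a string $x$ is
$$L_x=\{w: xw\in L\}.$$
Note that $x\in L$ if and only if $\lambda\in L_x$, and that $L_x=L_y$ implies $L_{xw}=L_{yw}$.

### 2.2 Samples and Learning Criteria

A *sample* $S=(S_+,S_-)$ is a pair of disjoint finite sets of strings, called positive and negative *examples*. Its size $\|S\|$ is their total length. Inclusion of samples is componentwise. We call $S$ a *sample of* $L$ if $S_+\subseteq L$ and $S_-\cap L=\varnothing$. An automaton $M$ is *consistent* with $S$ if $S$ is a sample of $\mathbb L(M)$.

**Definition 2.1** [1] A *positive presentation* of $L$ is an infinite sequence listing exactly the strings of $L$. An *informant* lists all strings, labelled by membership in $L$. A class is *learnable in the limit* from either kind of presentation if one learner, on every such presentation of every $L$ in the class, eventually keeps returning a fixed automaton for $L$.

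**Definition 2.2** [2] The languages of a class $\mathcal G$ of automata are *learnable in the limit from polynomial time and data* if some algorithm $\mathcal A$ satisfies two conditions.

1. For every sample $S$, it returns an automaton consistent with $S$ in time polynomial in $\|S\|$.
2. For every $M\in\mathcal G$, there is a sample $CS$ of $\mathbb L(M)$, of size polynomial in the number of states of $M$, such that $\mathcal A(S)$ belongs to $\mathcal G$ and recognizes $\mathbb L(M)$ for every sample $S\supseteq CS$ of $\mathbb L(M)$.

Such a $CS$ is called a *characteristic sample*.

## 3. THE CLASS OF *k*-ACCEPTABLE LANGUAGES AND ITS RESIDUALS

**Definition 3.1** An *edge automaton* has finitely many states, an initial state, a set of accepting states, and edges $(p,[a,b],q)$ with $1\le a\le b\le s$. Such an edge leads from $p$ to $q$ on every letter of $[a,b]$. Edges from the same state to different states have disjoint intervals. A string is accepted if it can be read from the initial state to an accepting state.

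A *k-DFA* is an edge automaton with at most $k$ edges leaving each state. Its language is *k-acceptable*, and *k*-ACC is the class of these languages. Throughout, $k\ge1$.

**Remark:** The rejecting states listed in [4] do not affect the language and may be taken to be all non-accepting states. Our hypotheses are always edge automata. Like *KACLI*, our learner is not given $k$, and condition 1 does not limit the number of edges. It cannot do so for all samples: no *k*-DFA accepts the odd letters and rejects the even letters of $[1,2k+1]$. Section 4.3 returns to this point.

**Proposition 3.1** *The languages $\Sigma^*$ and $\Sigma^{\le m}$, $m\ge0$, belong to k-ACC.*

**Proof:** Use one loop, or a path of $m$ edges, with every label $[1,s]$ and every state accepting. ■

The next fact is Moore's classical bound [13].

**Proposition 3.2** *If a k-DFA with $n$ states recognizes $L$, then $L$ has at most $n+1$ residuals, and any two distinct residuals differ on a string of length less than $n$.*

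**Proof:** Add a rejecting sink to obtain a complete DFA with $n+1$ states. Each residual is the language accepted from one of them.

Write $p\equiv_i q$ if $p$ and $q$ accept the same strings of length at most $i$. Then $p\equiv_{i+1}q$ holds exactly when $p\equiv_0q$ and their successors under each letter are $\equiv_i$-equivalent. So these partitions become strictly finer until they stop changing for good. If there are two distinct residuals, $\equiv_0$ has two classes, and at most $n-1$ strict refinements are possible. ■

A *block* of a string $u$ is a maximal interval of letters on which the map $c\mapsto L_{uc}$ is constant. The block is *live* if this constant value is nonempty.

**Proposition 3.3** *If $L\in k$-ACC, every string $u$ has at most $k$ live blocks and at most $2k+1$ blocks.*

**Proof:** Take a *k*-DFA for $L$. If it cannot read $u$, there is no live block. Otherwise let $u$ lead to $p$. Any letter of a live block lies on an edge leaving $p$. The map $c\mapsto L_{uc}$ is constant on the interval of that edge, so the block contains the whole interval. Since blocks are disjoint, at most $k$ are live. By maximality no two of the other blocks are adjacent, so there are at most $k+1$ of them. ■

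## 4. LEARNABILITY OF *k*-ACCEPTABLE LANGUAGES

### 4.1 Learning from Positive Examples Only

For completeness we recover the negative result of [4] by Gold's argument [1]. It is not used later.

**Theorem 4.1** *The class k-ACC is not learnable in the limit from positive presentations.*

**Proof:** Suppose a learner exists, and build a sequence in stages $m=0,1,\dots$. At stage $m$, append a complete list of $\Sigma^{\le m}$, and repeat this until the hypothesis recognizes $\Sigma^{\le m}$. Each stage ends, since otherwise the learner would fail on a positive presentation of $\Sigma^{\le m}$. The whole sequence presents $\Sigma^*$, yet infinitely many hypotheses are wrong. By Proposition 3.1, all these languages are in the class, a contradiction. ■

### 4.2 Learning from Positive and Negative Examples

#### 4.2.1 The learning algorithm

Two strings $x,y$ are *apart in* $S$ if, for some $w$, one of $xw,yw$ is in $S_+$ and the other is in $S_-$. The procedure in Figure 1 uses strings as states and extends each edge until the sample forces it to stop.

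```
Algorithm: SWEEP
Input: S = (S+, S-)
Output: an edge automaton

1  Q ← the list (λ)
2  For each u in Q, in order, including strings appended later, do
3      a ← 1
4      While a ≤ s do
5          If ua is apart from every string in Q, append ua to Q
6          v ← the first string in Q that is not apart from ua
7          b ← the least letter > a with ub apart from v (s+1 if none)
8          Add the edge (u, [a, b-1], v) and set a ← b
9  Return the automaton with states Q, these edges,
       initial state λ and accepting set Q ∩ S+
```

**Figure 1.** The procedure *SWEEP*.

No string is apart from itself. Hence $v$ exists in line 6, and $Q$ has no repetitions. The intervals leaving each state partition $\Sigma$, so the result is an edge automaton.

The learner $\mathcal A$ runs *SWEEP*$(S)$ and *trims* the result by deleting every edge whose target cannot reach an accepting state. It returns the trimmed automaton if this is consistent with $S$. Otherwise it returns the prefix tree of $S_+$, which has one-letter intervals and accepts exactly $S_+$.

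#### 4.2.2 Time analysis

**Lemma 4.1** *For every sample $S$, the learner $\mathcal A$ returns a consistent edge automaton in time $O(N^3)$, where $N=\|S\|+1$.*

**Proof:** Consistency holds by construction.

A string that is apart from another is a prefix of an example, and there are at most $N$ such prefixes, counting $\lambda$. Thus $|Q|\le N$, and at most $N$ passes through lines 5–8 have $a=1$. In any other pass, $ua$ is a prefix of an example, by line 7 of the preceding pass. Different passes have different strings $ua$, so there are at most $2N$ passes. Each needs $O(N)$ tests, because line 7 need only try letters occurring in $S$.

Sort the examples lexicographically once. To test $x,y$, extract the sorted lists $\{w:xw\in S_+\}$ and $\{w:yw\in S_-\}$ and merge them to look for a common string. Then do the same with $x,y$ exchanged. This takes time $O(N)$ per test. Sorting, trimming, checking consistency and building the prefix tree take time $O(N^2)$. ■

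#### 4.2.3 Characteristic samples

Let $L$ be recognized by a *k*-DFA with $n$ states. Figure 1 also makes sense for the infinite pair $\widehat L=(L,\Sigma^*-L)$, in which $x,y$ are apart exactly when $L_x\ne L_y$. We call this the *ideal run*. It is used only in the proof.

**Lemma 4.2** *The ideal run stops with at most $n+1$ states and at most $(n+1)(2k+1)$ edges. After trimming, its output is a k-DFA for $L$.*

**Proof:** By line 5 the strings in $Q$ have distinct residuals. So $|Q|\le n+1$ by Proposition 3.2, and the run stops.

By lines 6–8, the intervals leaving $u$ are the blocks of $u$, and a letter $c$ leads from $u$ to a state $v$ with $L_v=L_{uc}$. By induction on length, a string $w$ leads from $u$ to a state $v$ with $L_v=L_{uw}$. This state is accepting exactly when $\lambda\in L_v$, that is, when $uw\in L$.

Hence the language accepted from $u$ is $L_u$. In particular the automaton recognizes $L$, and trimming keeps exactly the edges of live blocks. Proposition 3.3 gives both bounds on edges. ■

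We now define $CS$. **Whenever the ideal run finds two strings $x,y$ apart, record $xw$ and $yw$ for one shortest $w$ on which $L_x$ and $L_y$ differ.** Also record the strings of the final list $Q$. Label all recorded strings according to $L$.

**Lemma 4.3** *We have $\|CS\|=O(kn^3)$. For every sample $S\supseteq CS$ of $L$, SWEEP$(S)$ returns the same automaton as the ideal run.*

**Proof:** Regard line 7 as trying $a+1,a+2,\dots$ until the first success. The shortcut in Lemma 4.1 does not change its result.

A pass of the ideal run finds at most $n+2$ pairs apart: pairs $(ua,q)$ with $q\in Q$, and at most one pair $(ub,v)$. There is one pass per edge, so $O(kn^2)$ strings are recorded. Since $Q$ is closed under prefixes, its strings have length at most $n$. By Proposition 3.2, every recorded string has length at most $(n+1)+(n-1)=2n$. This proves the size bound.

Now compare the two runs test by test. If the ideal run finds a pair apart, the pair is apart in $S$, because $CS\subseteq S$. If it finds a pair not apart, the pair is not apart in $S$, because $S\subseteq\widehat L$. The runs therefore never diverge, and they produce the same states and edges. Finally $Q\cap S_+=Q\cap L$, because the strings of $Q$ were recorded. ■

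**Example 4.1** Take $s=5$ and the language $((1+2+3)+(4+5)1^*(2+3+4+5))^*$ used in [4]. The ideal run creates the states $\lambda$ and $4$ and the edges
$$(\lambda,[1,3],\lambda),\quad(\lambda,[4,5],4),\quad(4,[1,1],4),\quad(4,[2,5],\lambda).$$
It finds the pairs $(4,\lambda)$, $(41,\lambda)$ and $(42,4)$ apart, each with $w=\lambda$. Thus $CS_+=\{\lambda,42\}$ and $CS_-=\{4,41\}$.

**Theorem 4.2** *For every $k\ge1$, the class k-ACC is learnable in the limit from polynomial time and data, in terms of k-DFAs, from positive and negative examples. One learner serves for all $k$. It runs in time $O((\|S\|+1)^3)$, and the language of every k-DFA with $n$ states has a characteristic sample of size $O(kn^3)$.*

**Proof:** Lemma 4.1 gives condition 1 of Definition 2.2. Let $S\supseteq CS$ be a sample of $L$. By Lemmas 4.2 and 4.3, trimming *SWEEP*$(S)$ gives a *k*-DFA for $L$ that does not depend on $S$. It is consistent with $S$, so $\mathcal A$ returns it. Together with the size bound, this gives condition 2. Every informant eventually contains $CS$, so the hypotheses also converge as in Definition 2.1. ■

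### 4.3 The Number of Edges in Intermediate Hypotheses

The proof of the main theorem is complete. One might read its statement more restrictively. Call a learner satisfying Definition 2.2 *strict* if it returns a *k*-DFA, for the same fixed $k$, on every sample of a *k*-acceptable language, however uninformative. We show that this cannot be required in general unless P = NP, and that the argument above supplies it in all remaining cases. A related hardness result, for choosing the intervals of a given automaton structure, appears in [5].

**Theorem 4.3** *For fixed $k$ and $s$, a strict learner exists if and only if $k=1$, or $s\le k$, or* P = NP.

**Proof:** *Sufficiency.* Suppose a consistent *k*-DFA can be found in polynomial time whenever one exists. Let $\mathcal A$ return it, when there is one, if the trimmed automaton is inconsistent or is not a *k*-DFA. This changes nothing on samples of $L$ containing $CS$, so the learner is strict. The required automaton is found as follows.

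- If $s\le k$, take the prefix tree.
- If $k=1$, take a path whose $i$th interval is the smallest one containing the $i$th letters of the positive examples, and accept at the lengths of those examples. Its language contains $S_+$ and is contained in the language of every 1-DFA accepting $S_+$.
- If P = NP, note that a consistent *k*-DFA stays consistent when restricted to the initial state and the at most $\|S\|$ edges needed to read $S_+$. Finding one is therefore an NP search problem.

*Necessity.* Let $k\ge2$ and $s\ge k+1$. Let $\varphi$ be a CNF formula in $x_1,\dots,x_r$ whose clauses are nonempty and contain no complementary literals. For a clause $C$, let $z_C$ be the string of length $r$ whose $i$th letter is $3$ if $x_i\in C$, is $1$ if $\neg x_i\in C$, and is $2$ otherwise. With powers denoting repetition of a letter, form the sample $S_\varphi$ from:

1. the strings $2^{i-1}c$ for $1\le i\le r$ and $3\le c\le k+1$, positive for odd $c$ and negative for even $c$;
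2. the positive string $2^{r+1}$ and the negative strings $z_C2$;
3. the positive strings $2^{i-1}c\,2^{r+2-i}$ for $1\le i\le r$ and $1\le c\le k+1$.

The three groups have lengths at most $r$, exactly $r+1$, and exactly $r+2$. We claim that a consistent *k*-DFA exists exactly when $\varphi$ is satisfiable.

Given a satisfying assignment, partition $[1,k+1]$ into $k$ intervals for each position $i\le r$. Use $[1,2]$ if $x_i$ is true and $[2,3]$ if it is false, and leave the other letters as singletons. At positions $r+1$ and $r+2$ use only $[2,2]$. Form the tree in which each node of depth $i-1$ has one child for each interval at position $i$, and accept at the nodes reached by positive examples. This is a *k*-DFA. Examples of equal length and opposite labels reach different nodes. In group 1 their last letters lie in different intervals. In group 2, a true literal of $C$ gives a position at which the letter of $z_C$ is separated from $2$. So the tree is consistent.

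Conversely, take a consistent *k*-DFA, and let $2^{i-1}$ lead to $p_i$. For $i\le r$, group 3 shows that the edges leaving $p_i$ cover $[1,k+1]$. One of them therefore contains two consecutive letters of this range. By group 1, these are $1,2$ or $2,3$. Make $x_i$ true if $1$ and $2$ lead from $p_i$ to the same state. Otherwise make it false, in which case $2$ and $3$ lead to the same state. If a clause $C$ were false, the $i$th letter of $z_C$ would lead from $p_i$ to $p_{i+1}$ for every $i$. Then $z_C2$ would reach the same state as $2^{r+1}$, contradicting group 2. This proves the claim.

To decide satisfiability, run a strict learner on $S_\varphi$ and check whether its output is a consistent *k*-DFA. Hence P = NP. ■

## 5. CONCLUSION

We have reproved that *k*-acceptable languages are learnable from polynomial time and data, with the data bound of [4] and a smaller time bound. The proof rests on two observations. With the whole language available, *SWEEP* builds the automaton of residuals and finds only $O(kn^2)$ pairs of strings apart. Any sample of the language that witnesses those pairs and labels the states gives the same result. We have also shown that, for $s>k\ge2$, limiting every intermediate hypothesis to $k$ edges per state is possible only if P = NP.

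## REFERENCES

[1] Gold E.M., Language identification in the limit, *Inform. Control*, 1967; **10(5):** 447-474.

[2] de la Higuera C., Characteristic sets for polynomial grammatical inference, *Mach. Learn.*, 1997; **27:** 125-138.

[3] de la Higuera C., Ten open problems in grammatical inference, Proc. of ICGI 2006; 32-44.

[4] Jitpattanakul A. and Surarerks A., The study of learnability of the class of k-acceptable languages on Gold's learning model, *Chiang Mai J. Sci.*, 2013; **40(2):** 248-260.

[5] Verwer S., de Weerdt M. and Witteveen C., Efficiently identifying deterministic real-time automata from labeled data, *Mach. Learn.*, 2012; **86:** 295-333.

[6] Fisman D., Frenkel H. and Zilles S., Inferring symbolic automata, *Log. Methods Comput. Sci.*, 2023; **19(2)**; arXiv:2112.14252.

[7] Habermehl P. and Loulergue E., Passive learning of symbolic automata over monotonic algebras, 2026; arXiv:2606.06050.

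[8] Gold E.M., Complexity of automaton identification from given data, *Inform. Control*, 1978; **37:** 302-320.

[9] Vaandrager F., Garhewal B., Rot J. and Wißmann T., A new approach for active automata learning based on apartness, Proc. of TACAS 2022; arXiv:2107.05419.

[10] Bohn L. and Löding C., Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm, Proc. of MFCS 2021; arXiv:2108.03735.

[11] Goldman S.A. and Mathias H.D., Teaching a smarter learner, *J. Comput. Syst. Sci.*, 1996; **52(2):** 255-267.

[12] Mens I.-E. and Maler O., Learning regular languages over large ordered alphabets, *Log. Methods Comput. Sci.*, 2015; **11(3)**; arXiv:1506.00482.

[13] Moore E.F., Gedanken-experiments on sequential machines, in *Automata Studies*, Princeton University Press, 1956; 129-153.
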